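\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\def\ev{\mathrm{ev}}
\allowdisplaybreaks

\title{Personalized Pricing from Logs without Recorded Propensities:\\ Minimax Rates and the Cost of Adaptive Logging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sales logs are often produced by algorithms that react to earlier sales, and the probabilities with which prices were chosen are often not stored. The optimality theory of policy learning from adaptively collected data assumes that these propensities are known. We determine what is lost without them in the nonparametric personalized pricing model of Chen and Gallego, allowing for covariate shift. With $d$ covariates, transfer exponent $\gamma$, exploration coefficient $\kappa$, $n_P$ logged customers and $n_Q$ new ones, the minimax regret is of order $n_Q\min\{n_Q^{-2/(d+4)},(\kappa n_P)^{-2/(d+\gamma+1+\sigma)}\}$. Here $\sigma=4$ if propensities were recorded, $\sigma=\max\{4,2+d/2\}$ if they were not but the logger ignored revenues, and $\sigma=\max\{4,d\}$ if they were not and the logger could react to revenues. Missing propensities therefore leave the rate unchanged for $d\le4$. For $d\ge5$ they cost a polynomial factor, and adaptive logging costs a second one, although covariates are independent, every price is explored and no confounder is hidden. The bounds match up to constants. The adaptive case rests on a new matching scheme with predictable weights, and on a logging policy that conceals the optimal price by steering the observer's posterior.
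\end{abstract}

\section{Introduction}

In personalized pricing, a seller observes the covariates of each customer, posts a price and sees the resulting revenue. \citet{cg} introduced a nonparametric model in which the expected revenue falls quadratically around an optimal price that is Lipschitz in the covariates. They showed that the regret over $n_Q$ customers is of order $n_Q^{(d+2)/(d+4)}$, up to a factor $\log^2 n_Q$. This rate is slow when $d$ is large, which makes historical data valuable.

Historical prices were usually chosen with the customer in view. The standard correction is to reweight by the propensity, that is, the density with which the logged price was drawn \citep[e.g.][]{czk,kz}. If the logging policy, or \emph{logger}, was itself learning, each observation has its own propensity function. The minimax theory for such data requires the propensities to be recorded \citep{zhan,bibaut}, and \citet{zhan} point out that they are difficult to recover afterwards. Semiparametric inference likewise assumes that they are known or consistently estimated \citep{lkw}. This leaves a basic question open: \emph{what is the best achievable regret when the propensities were not recorded, and does it then matter whether the logger was adaptive?}

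Our starting point is the work of \citet{wang} on transfer learning for dynamic pricing. They refine a partition of the covariate-price space and let source data give the refinement a head start: a region holding enough source observations is split without any new exploration. Their revenue function is only assumed to be Lipschitz, and their source observations are independent. Propensities play no role there, since a cell of side $r$ needs accuracy $r$, and no logger can bias a cell average by more than order $r$. Under curvature, the same cell needs accuracy $r^2$, and this bias dominates. We keep the head start, but replace the count of source observations by a certificate for each comparison of two prices. How much can be certified depends on how the log was made.

\subsection{List of contributions}

Firstly, we answer the question above in the model of \citet{cg}. We find the minimax regret, up to constants and jointly in $n_P$, $n_Q$, $\kappa$ and $\gamma$, for logs with recorded propensities, for unknown loggers that ignore revenues and for unknown adaptive loggers (Theorems~\ref{thm-upper} and~\ref{thm-lower}). To the best of our knowledge, none of the three rates was known. They coincide exactly when $d\le4$.

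Secondly, we show that for $d\ge5$ an unknown adaptive logger is polynomially worse than an unknown fixed one with the same exploration guarantee. The proof constructs a logger under which the data, apart from a negligible remainder, have the law of an i.i.d.~experiment run on a different demand curve.

Thirdly, we introduce the relay test, a form of matching that uses no propensities and remains valid under every adaptive logger. The resulting algorithm attains the adaptive rate without knowing $\kappa$ or $\gamma$.

Finally, two special cases are of separate interest (Corollary~\ref{cor}). We obtain the minimax regret of purely offline policy learning for each type of log, and we remove the factor $\log^2 n_Q$ from the bound of \citet{cg}.

\subsection{Notation and organization}

Let $\mathcal X=[0,1]^d$. We write $\|\cdot\|$ for the $\ell_\infty$-norm, $B_{\mathcal X}(x,r)$ for the closed ball in $\mathcal X$, and $[n]=\{1,\dots,n\}$. The symbols $c$ and $C$ denote positive constants that may change from line to line and never depend on $n_P$, $n_Q$, $\kappa$ or $\gamma$.

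Section~\ref{sec-model} sets up the problem, Section~\ref{sec-alg} describes the algorithm, Section~\ref{sec-minimax} states the regret bounds and Section~\ref{sec-conc} concludes. Further comparisons and all proofs are in the Appendices.

\section{Problem formulation}\label{sec-model}

When a customer with covariate $x\in\mathcal X$ is offered a price $p\in[0,1]$, the revenue is drawn, independently of the past, from a distribution $\nu(\cdot\mid x,p)$ on $[0,1]$ with unknown mean $f(x,p)$. The kernel $\nu$ is the same in the source and target domains.

The source log is $\mathcal D^P=\{(X_i^P,p_i^P,Y_i^P)\}_{i=1}^{n_P}$. Let $H_{i-1}$ denote its first $i-1$ entries. The covariate $X_i^P$ is drawn from $P_X$ independently of $H_{i-1}$, and the price $p_i^P$ is then drawn from a density $e_i(\cdot)=e_i(\cdot\mid X_i^P,H_{i-1})$. The logger is the sequence $(e_i)$. It uses nothing that the seller does not later see.

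In the target domain, covariates $X_1,\dots,X_{n_Q}$ are i.i.d.~from $Q_X$ and independent of the log. A policy $\pi$ chooses $p_t$, possibly at random, from $X_t$, the earlier target data and the log. With $f^*(x)=\max_pf(x,p)$, its regret is
\[
R=\sum_{t=1}^{n_Q}\E\{f^*(X_t)-f(X_t,p_t)\}.
\]

\begin{assumption}\label{ass-f}
There are constants $0<c_0\le C_0$ and $L>0$, and a function $p^*\colon\mathcal X\to[0,1]$, such that $f^*$ and $p^*$ are $L$-Lipschitz and
\[
c_0\{p-p^*(x)\}^2\le f^*(x)-f(x,p)\le C_0\{p-p^*(x)\}^2,\quad\forall x\in\mathcal X,\ p\in[0,1].
\]
\end{assumption}

Assumption~\ref{ass-f} is implied by Assumptions 2 and 3 of \citet{cg}, which also constrain averages of $f$ over rectangles. Our lower bounds hold under their stronger conditions.

\begin{assumption}\label{ass-x}
There are constants $c_Q,c_\gamma>0$ and an exponent $\gamma\in[0,\infty)$ such that, for all $x\in\mathrm{supp}(Q_X)$ and $r\in(0,1]$,
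\[
Q_X(B_{\mathcal X}(x,r))\ge c_Qr^d\quad\text{and}\quad P_X(B_{\mathcal X}(x,r))\ge c_\gamma r^\gamma Q_X(B_{\mathcal X}(x,r)).
\]
\end{assumption}

\begin{assumption}\label{ass-e}
There is $\kappa\in(0,1]$ such that $e_i(p)\ge\kappa$ for all $i$, all prices, all covariates and all histories.
\end{assumption}

The transfer exponent $\gamma$ is due to \citet{km}. Assumption~\ref{ass-e} is a pointwise form of the exploration coefficient of \citet{wang}, who extended it from the finite-armed setting of \citet{ccl}. We impose it conditionally on the past so that it covers adaptive loggers.

\begin{definition}[Types of log]\label{def-type}
A log is
\begin{itemize}
\item \emph{recorded} if the logger is arbitrary, and the values $e_i(p_i^P)$ and $\kappa$ are given to the seller;
\item \emph{blind} if these are not given, and no $e_i$ depends on the revenues $Y_1^P,\dots,Y_{i-1}^P$;
\item \emph{adaptive} if these are not given, and the logger is arbitrary.
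\end{itemize}
The exponent of the log is
\begin{equation}\label{eq-D}
D=d+\gamma+1+\sigma,\qquad
\sigma=\begin{cases}4,&\text{recorded},\\ \max\{4,\,2+d/2\},&\text{blind},\\ \max\{4,\,d\},&\text{adaptive}.\end{cases}
\end{equation}
\end{definition}

An i.i.d.~log from an unknown policy is blind, and so is a log from a schedule of policies fixed in advance. A log from an unknown bandit algorithm is adaptive. No smoothness of $e_i$ is assumed.

\section{Transfer learning algorithm}\label{sec-alg}

Our procedure, Certified Refinement (CR), is given in Algorithm~\ref{alg}. As in \citet{cg}, it splits covariate cells dyadically and narrows the range of prices at each split. As in \citet{wang}, a cell is split immediately when the source data suffice. The components are described below.

\begin{algorithm}[ht]
\caption{Certified Refinement (CR)}\label{alg}
\begin{algorithmic}[1]
\Require horizon $n_Q$, log $\mathcal D^P$ and its type, constants $c_0,C_0,L$
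\State \Call{Activate}{$\mathcal X,0$}
\For{$t=1,\dots,n_Q$}
\State Observe $X_t$ and find the leaf $B$ containing it
\State Draw $p_t$ uniformly from $\bigcup_{j\in\mathcal J_B}W_j$ and observe the revenue
\State If $B$ has now served $T(r)$ customers, where $r$ is its side, run \Call{Split}{$B$} with the target test
\EndFor
\Procedure{Activate}{$B,j_B^0$}
\State $\mathcal J_B\gets\{j\in\{0,\dots,1/r-1\}\colon|j-j_B^0|\le A\}$, where $r$ is the side of $B$
\State If every pair in $\mathcal J_B$ has evidence at least $u(r)$, run \Call{Split}{$B$} with the source test
\State Otherwise make $B$ a leaf
\EndProcedure
\Procedure{Split}{$B$}
\State $\hat j_B\gets$ the least $j\in\mathcal J_B$ such that $W_j$ beats $W_{j'}$ for all $j'\in\mathcal J_B$ with $|j'-j|>J$
\State If there is no such $j$, set $\hat j_B\gets j_B^0$
\State Retire $B$ and run \Call{Activate}{$B',2\hat j_B$} for each of its $2^d$ children $B'$
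\EndProcedure
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Cells and windows.}
At level $k\ge0$, let $r=r_k=2^{-k}$. Partition $\mathcal X$ into dyadic cubes of side $r$, called cells, and $[0,1]$ into windows $W_j=[jr,(j+1)r)$, the last one closed. For a cell $B$ with centre $x_B$, let $B^+$ be the closed concentric cube of side $3r$. Let $J$ be the least integer with
\begin{equation}\label{eq-J}
J\ge2L\quad\text{and}\quad c_0(J-2L)^2-C_0(1+2L)^2\ge L+2,
\end{equation}
and set
\[
A=\lceil2J+L+2\rceil,\quad h_Q=n_Q^{-\frac1{d+4}},\quad u(r)=3\max\{1,\log(r/h_Q)\},\quad T(r)=\lceil(2A+1)^2u(r)r^{-4}\rceil.
\]

For a cell $B$ and two distinct windows $W,W'$ of its level, a test returns a statistic $Z$ that changes sign when the windows are exchanged. We say that $W$ \emph{beats} $W'$ if $Z>0$. In the target test, $Z$ is the revenue that $B$ collected at prices in $W$ minus the revenue it collected at prices in $W'$. A source test also returns an \emph{evidence} $\ev\ge0$. There is one source test for each type of log.

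\medskip\noindent\textbf{Recorded logs: the thinning test.}
Retain entry $i$ with probability $\kappa/e_i(p_i^P)$, using independent coins. This is the usual rejection sampling \citep[e.g.][]{li}. Let $M$ be the number of retained entries in $B^+\times(W\cup W')$. Let $Z$ be their revenue in $W$ minus their revenue in $W'$, and set $\ev=Mr^4/2$.

\medskip\noindent\textbf{Blind logs: the pairing test.}
Partition $B^+$ into $(3/r)^d$ subcubes of side $r^2$. Within each subcube, pair the entries priced in $W$ with those priced in $W'$, in time order, until one kind runs out. Let $M$ be the total number of pairs. Let $Z$ be the sum of the revenue differences within pairs, and set $\ev=Mr^4$. Keeping only unusually close pairs is an idea of \citet{robins08} and \citet{gh}.

\medskip\noindent\textbf{Adaptive logs: the relay test.}
The pairing test is not valid for adaptive logs. Whether an entry finds a partner depends on later prices, and these may depend on its revenue. The relay test instead fixes the weight of each entry without looking at its revenue or at any later price.

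Let $n_B$ be the number of entries with covariate in $B^+$. For each $M=2^K\le n_B/2$ with integer $K\ge0$, put $\ell=\lfloor n_B/(2M)\rfloor$ and proceed as follows.
\begin{enumerate}
\item Cut these entries, in time order, into consecutive stages $s=0,\dots,K$. Stage $s$ has $\ell M_s$ entries, where $M_s=2^{-s}M$. Discard the remainder.
\item Sort each stage by covariate, in the depth-first order of the dyadic subdivision of $B^+$, and cut it into $M_s$ consecutive \emph{blocks} of size $\ell$. Represent a block by its first covariate.
\item For $s<K$, give each block of stage $s$ a parent in stage $s+1$, with two children per parent, so as to minimize the total distance between the representatives of children and parents.
\item Put one token on each block of stage $0$. For the window $W$, token $a\in[M]$ moves from child to parent until it is in a block containing a price in $W$. It stops at the earliest such entry $i_W(a)$ of that block, and is \emph{lost} if it finds none. Repeat this for $W'$, and let
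\[
w_i=\#\{a\colon i_W(a)=i\}-\#\{a\colon i_{W'}(a)=i\}.
\]
\end{enumerate}
Steps 1--3 use only the covariates. With $\ev_M=(Mr^4)^{1/2}$, call $M$ \emph{certified} if no token is lost and
\begin{equation}\label{eq-cert}
\sum_{a=1}^M\big\|X^P_{i_W(a)}-X^P_{i_{W'}(a)}\big\|\le Mr^2,\qquad\sum_iw_i^2\le M\ev_M.
\end{equation}
The test returns $Z=\sum_iw_iY_i^P$ and $\ev=\ev_M$ for the largest certified $M$. If there is none, it returns $Z=\ev=0$.

In all three tests, $\ev<1$ once $n_Pr^4<1$. Every cell other than the root has at least two candidate windows, so the recursion in Algorithm~\ref{alg} terminates.

\section{Minimax optimality}\label{sec-minimax}

We first bound the regret of CR.

\begin{theorem}\label{thm-upper}
Suppose that Assumptions~\ref{ass-f}--\ref{ass-e} hold and that the log is of one of the types in Definition~\ref{def-type}, with exponent $D$. For all $n_Q\ge1$ and $n_P\ge0$, Algorithm~\ref{alg} satisfies
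\[
R\le Cn_Q\Big\{n_Q+(\kappa n_P)^{\frac{d+4}{D}}\Big\}^{-\frac2{d+4}},
\]
where $C$ depends only on $d$, $c_0$, $C_0$, $L$, $c_Q$ and $c_\gamma$.
\end{theorem}

The algorithm never uses $\gamma$, and it uses $\kappa$ only when $\kappa$ is part of a recorded log.

\begin{remark}
The following count explains \eqref{eq-D}. At scale $r$, a cell and a window share $N\asymp\kappa n_Pr^{d+\gamma+1}$ entries in the worst case. Detecting a difference of $r^2$ takes $r^{-4}$ useful observations, so $N\gtrsim r^{-4}$ is always needed. Without propensities, two entries are comparable only if they lie in the same one of about $r^{-d}$ subcubes. A blind log provides about $\min\{N,N^2r^d\}$ chance coincidences, which adds the requirement $N\gtrsim r^{-2-d/2}$. An adaptive logger can spoil these coincidences until a typical subcube is occupied, which adds the requirement $N\gtrsim r^{-d}$.
\end{remark}

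The next theorem shows that none of the three rates can be improved.

\begin{theorem}\label{thm-lower}
Let $\gamma\ge0$, $\kappa\in(0,1/2]$, $c_0\le1/2$, $C_0\ge2$, $L\ge1$, $c_Q\le2^{-d}$ and $c_\gamma\le1/4$. Fix a type of log, with exponent $D$, and let $\mathcal I$ be the class of problems with a log of this type that satisfy Assumptions~\ref{ass-f}--\ref{ass-e}. For all $n_Q\ge1$ and $n_P\ge0$,
\[
\inf_\pi\sup_{\mathcal I}R\ge cn_Q\Big\{n_Q+(\kappa n_P)^{\frac{d+4}{D}}\Big\}^{-\frac2{d+4}},
\]
where $c>0$ depends only on $d$. The bound holds even if $P_X$ and $Q_X$ are known, the revenue is the price times a purchase indicator, the purchase probability decreases in the price, and $f$ is Lipschitz and is strongly concave in the price. For blind logs, it holds even if the entries are i.i.d.
\end{theorem}

Some restriction on $\kappa$ is necessary, because $\kappa=1$ forces the logger to be uniform and hence known.

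By Theorems~\ref{thm-upper} and~\ref{thm-lower}, a log is worth $(\kappa n_P)^{(d+4)/D}$ target customers. For fixed $\gamma$ and growing $d$, this exponent tends to $1$ for recorded logs, to $2/3$ for blind logs and to $1/2$ for adaptive logs. The gap between the last two is caused only by feedback from revenues to prices, since a blind logger may already depend on time, on earlier covariates and on earlier prices.

The closest work is \citet{wang}. For Lipschitz $f$ and independent source entries, they obtain regret of order $n_Q\min\{n_Q^{-1/(d+3)},(\kappa n_P)^{-1/(d+3+\gamma)}\}$, up to a logarithm, which is optimal in their class. Since $D<2(d+3+\gamma)$, Theorem~\ref{thm-upper} improves both terms polynomially under Assumption~\ref{ass-f}, even for adaptive logs. Other related results are discussed in Appendix~\ref{app-comp}.

We end with the two extreme cases.

\begin{corollary}\label{cor}
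Let the parameters be as in Theorem~\ref{thm-lower}.
\begin{enumerate}
\item[(i)] Over possibly randomized pricing rules $\hat p$ learned from the log alone, the minimax value of $\E\{f^*(X)-f(X,\hat p(X))\}$, with $X\sim Q_X$, is of order $(1+\kappa n_P)^{-2/D}$.
\item[(ii)] Without a log, the minimax regret is of order $n_Q^{(d+2)/(d+4)}$. The upper bound needs only Assumption~\ref{ass-f} and holds for every fixed sequence of target covariates.
\end{enumerate}
\end{corollary}

Part (i) is the case $n_Q=1$ of the two theorems. Part (ii) is the case $n_P=0$, and its last sentence is Step 2 of Appendix~\ref{app-upper}. For example, with $d=10$, $\gamma=0$ and fixed $\kappa$, the three rates in (i) are $n_P^{-2/15}$, $n_P^{-2/18}$ and $n_P^{-2/21}$.

\section{Conclusion}\label{sec-conc}

We have determined the value of a historical log for personalized pricing under curvature. With at most four covariates, the rate does not depend on how the log was made. With five or more, recording the propensities is polynomially better than not recording them, and without the record a logger that ignores revenues is polynomially better than one that reacts to them.

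Some questions remain. First, we treat only Lipschitz $f^*$ and $p^*$, and further smoothness should move the threshold $d=4$. Second, the covariate distribution in our lower bound is supported on a fine lattice of cubes. We have not proved the blind and adaptive lower bounds for the uniform distribution. Lastly, CR needs the constants in Assumption~\ref{ass-f}, its thresholds are conservative, and we have not evaluated it numerically.

\appendix
\section*{Appendices}

Appendix~\ref{app-comp} compares our results with earlier ones. Theorems~\ref{thm-upper} and~\ref{thm-lower} are proved in Appendices~\ref{app-B} and~\ref{app-C}.

\section{Comparisons with related bounds}\label{app-comp}

\begin{itemize}
\item \citet{cg} prove the upper bound $n_Q^{(d+2)/(d+4)}\log^2n_Q$ and the lower bound $n_Q^{(d+2)/(d+4)}$, without source data. We remove the logarithms by using confidence levels that depend on the scale, a device used by \citet{pr} for finitely many arms. The refinement in \citet{wang} builds on \citet{sliv}, and \citet{banerjee} also combine adaptive discretization with historical data.
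\item \citet{gh} and \citet{kennedy} derive minimax rates for the heterogeneous effect of a binary treatment from independent data. Our blind rate arises from the same effect of close pairs, and our blind lower bound uses a mixture of the kind introduced by \citet{robins09}. Theorem~\ref{thm-lower} shows that, in the pricing problem, the gain from close pairs does not survive adaptive logging.
\item \citet{zhan} and \citet{bibaut} obtain optimal policy learning rates from adaptive logs with known propensities. \citet{strehl} treat unknown loggers by estimating a time-averaged propensity, and their guarantee depends on the accuracy of that estimate. The relay test estimates no propensity.
\item \citet{desh} use predictable weights to debias least squares under an unknown adaptive design, and the relay test shares this principle. \citet{lat} and \citet{lin23} show that adaptively chosen regressors can inflate the error of a single linear functional by a factor that grows with the dimension. In our lower bound, the logger has no control over the covariates, chooses only a scalar price and must explore every price at every step.
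\end{itemize}

\section{Proof of Theorem \ref{thm-upper}}\label{app-B}

The proof is in Appendix~\ref{app-upper}. The two properties of the source tests that it uses are proved in Appendix~\ref{app-upper-aux}.

\subsection{Proof of Theorem \ref{thm-upper}}\label{app-upper}

\begin{proof}
Let $h_P=(\kappa n_P)^{-1/D}$, with $h_P=\infty$ if $n_P=0$. It suffices to show that $R\le Cn_Q\min\{h_Q,h_P\}^2$. Write $B_k(x)$ for the level-$k$ cell containing $x$. For a cell $B$, let $j_B^*$ be the index of the window of its level that contains $p^*(x_B)$. Call a pair $(W_{j_B^*},W_j)$ \emph{decisive} for $B$ if $|j-j_B^*|>J$. These objects are not random.

\medskip\noindent\textbf{Step 1: Deterministic facts.}
Let $(W,W')$ be decisive for a cell $B$ of side $r$. For $x,x'\in B^+\cap\mathcal X$, $p\in W$ and $p'\in W'$, we have $|p-p^*(x)|\le(1+2L)r$ and $|p'-p^*(x')|\ge(J-2L)r$. Assumption~\ref{ass-f} and \eqref{eq-J} give
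\begin{equation}\label{eq-key}
f(x,p)-f(x',p')\ge(L+2)r^2-L\|x-x'\|.
\end{equation}

Call an activated cell $B$ \emph{good} if $j_B^*\in\mathcal J_B$. The root is good. We record three facts.

(a) \emph{If a good cell $B$ is split and $W_{j_B^*}$ wins every decisive pair within $\mathcal J_B$, then $|\hat j_B-j_B^*|\le J$.} Indeed, $j_B^*$ meets the requirement in \textsc{Split}. No index at distance more than $J$ from it does, because two windows cannot beat each other.

(b) \emph{If $|\hat j_B-j_B^*|\le J$, then every child $B'$ of $B$ is good.} Since $|p^*(x_{B'})-p^*(x_B)|\le Lr/4$, we have $|j_{B'}^*-2j_B^*|\le L+2$. Hence $|j_{B'}^*-2\hat j_B|\le A$.

(c) \emph{If $B$ is good, every price posted by $B$ or a descendant of $B$ loses at most $C_1r^2$, where $C_1=C_0(3A+L+2)^2$.} The point $j_B^0r$ moves by at most $Ar$ from a cell of side $r$ to its child, and a leaf of side $r$ posts prices within $(A+1)r$ of this point. Summing over levels, all the prices in question lie within $(2A+1)r$ of $j_B^0r$. For $x\in B$, goodness gives $|p^*(x)-j_B^0r|\le(A+1+L)r$. Now apply Assumption~\ref{ass-f}.

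\medskip\noindent\textbf{Step 2: The bound $R\le Cn_Qh_Q^2$.}
In this step we condition on all target covariates. Call a cell \emph{faulty} if it is activated, good and split, with $|\hat j_B-j_B^*|>J$. By (a), $W_{j_B^*}$ then fails to beat one of the at most $4A$ windows with $J<|j-j_B^*|\le2A$. For each of these windows, Lemma~\ref{lem-sound} bounds by $e^{-u(r)}$ the probability that this happens in a source test with evidence at least $u(r)$.

For the target test, we use the following consequence of Hoeffding's lemma:
\begin{equation}\label{eq-hoeff}
\xi\in[-1,1]\ \text{ and }\ \E\xi\ge\Delta>0\quad\Longrightarrow\quad\E\exp(-\Delta\xi+\Delta^2/2)\le1.
\end{equation}
By \eqref{eq-key} with $x=x'$, each customer served by a good leaf adds to the statistic of a decisive pair within $\mathcal J_B$ a term in $[-1,1]$ with conditional mean at least $\Delta=2r^2/(2A+1)$. The probability that $T(r)$ such terms have a nonpositive sum is at most $\exp\{-T(r)\Delta^2/2\}\le e^{-u(r)}$. Therefore, for every fixed cell $B$ of side $r$,
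\[
\P(B\text{ is faulty})\le8Ae^{-u(r)}\le8A\min\{1,(h_Q/r)^3\}.
\]

Let $r_{(t)}$ be the side of the leaf used in round $t$. By (b), either this leaf is good or one of its ancestors is faulty. Faulty cells are good, so (c) gives
\[
f^*(X_t)-f(X_t,p_t)\le C_1r_{(t)}^2+C_1\sum_{k\ge0}r_k^2\one\{B_k(X_t)\text{ is faulty}\}.
\]
The last sum has expectation at most $8A\sum_kr_k^2\min\{1,(h_Q/r_k)^3\}\le32Ah_Q^2$. Level $k$ has $r_k^{-d}$ cells, and each serves at most $T(r_k)$ customers. Hence
\[
\sum_{t=1}^{n_Q}r_{(t)}^2\le n_Qh_Q^2+\sum_{k\colon r_k>h_Q}r_k^{2-d}\,T(r_k)\le n_Qh_Q^2+Ch_Q^{-(d+2)}\le Cn_Qh_Q^2.
\]
Thus $R\le Cn_Qh_Q^2$. Assumption~\ref{ass-x} was not used.

\medskip\noindent\textbf{Step 3: The bound $R\le Cn_Qh_P^2$ when $h_P\le h_Q$.}
Fix $x\in\mathrm{supp}(Q_X)$ and let $\rho_k=r_k/h_P$. If $\rho_k\ge5$, then $u(r_k)\le3\log\rho_k\le\rho_k$. For such $k$ and $B=B_k(x)$, consider the source tests of $B$ among the windows with $|j-j_B^*|\le2A$. Let $\mathcal G_k$ be the event that all these tests have evidence at least $\rho_k$ and that $W_{j_B^*}$ wins the decisive ones. By Lemmas~\ref{lem-sound} and~\ref{lem-complete},
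\[
\P(\mathcal G_k^c)\le(4A+1)^2\big\{C\rho_k^{-2-1/(3d)}+e^{-\rho_k}\big\}\le C\rho_k^{-2-1/(3d)}.
\]
Let $k$ be the first level at which $\rho_k<5$ or $\mathcal G_k$ fails. By induction using (a) and (b), the cell $B_k(x)$ is activated before the first round and is good. By (c), the expected loss at $x$ in any round is at most
\[
C_1\Big\{25h_P^2+\sum_{k\colon\rho_k\ge5}r_k^2\,\P(\mathcal G_k^c)\Big\}\le Ch_P^2\Big\{1+\sum_{k\colon\rho_k\ge5}\rho_k^{-1/(3d)}\Big\}\le Ch_P^2.
\]
Since $X_t$ is independent of the source tests, we may integrate over $x$ and sum over $t$. Together with Step 2, this completes the proof.
\end{proof}

\subsection{Auxiliary results}\label{app-upper-aux}

In both lemmas, $B$ is a fixed cell of side $r$, the distinct windows $W,W'$ are fixed, and $(Z,\ev)$ is the output of the source test for the type of the log.

\begin{lemma}\label{lem-sound}
If $(W,W')$ is decisive for $B$, then $\P(\ev\ge u,\ Z\le0)\le e^{-u}$ for every $u\ge1$.
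\end{lemma}

\begin{proof}
\textbf{Case 1: recorded logs.} Given the past and $X_i^P$, the event that entry $i$ is retained with price $p$ has density $e_i(p)\cdot\kappa/e_i(p)=\kappa$. Given also that the entry is counted in $M$, its price is therefore uniform on $W\cup W'$. By \eqref{eq-key} with $x=x'$, its contribution to $Z$ has conditional mean at least $r^2$. Applying \eqref{eq-hoeff} entry by entry yields $\E\exp(-r^2Z+Mr^4/2)\le1$. The claim follows from Markov's inequality.

\medskip\noindent\textbf{Case 2: blind logs.} No price depends on a revenue. Given all covariates and prices, the revenues are thus independent with laws $\nu(\cdot\mid X_i^P,p_i^P)$, and the pairs are fixed. By \eqref{eq-key}, each pair has mean difference at least $2r^2$. When $M\ge1$, Hoeffding's inequality bounds the conditional probability of $Z\le0$ by $\exp(-2Mr^4)\le e^{-\ev}$.

\medskip\noindent\textbf{Case 3: adaptive logs.} Condition on all source covariates and fix $M$. This fixes the blocks and their parents. It does not change the conditional laws of the prices and revenues, because covariates are independent of the past. The tokens that reach a block are determined by the prices in earlier stages. Entry $i$ receives the tokens of a window if and only if its price is in that window and no earlier price in its block is. Hence $w_i$ is a function of $p_1^P,\dots,p_i^P$. With $S=\sum_iw_i\{Y_i^P-f(X_i^P,p_i^P)\}$, Hoeffding's lemma gives
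\[
\E\exp\Big(-\beta S-\frac{\beta^2}8\sum_iw_i^2\Big)\le1,\quad\forall\beta>0.
\]
If $M$ is certified, summing \eqref{eq-key} over the tokens and using \eqref{eq-cert} gives $\sum_iw_if(X_i^P,p_i^P)\ge2Mr^2$. If also $\sum_iw_iY_i^P\le0$, then $S\le-2Mr^2$. For $\beta=2r^2/\ev_M$, the exponent above is then at least $4\ev_M-\ev_M/2\ge2\ev_M$. So this event has probability at most $\exp(-2\ev_M)$. The values $\ev_M$ form a geometric sequence with ratio $\sqrt2$. A union bound over those that are at least $u$ gives
\[
\P(\ev\ge u,\ Z\le0)\le\sum_{j\ge0}\exp(-2^{1+j/2}u)\le2e^{-2u}\le e^{-u}.\qedhere
\]
\end{proof}

Let $\mathrm d_{\mathrm W}$ denote the $1$-Wasserstein distance, and let $\alpha=1/\max\{d,5/2\}$. We use the following consequence of Theorem 1 in \citet{fg}.

\begin{proposition}\label{prop-fg}
If $\hat\mu_n$ is the empirical distribution of $n$ i.i.d.~draws from a distribution $\mu$ on $[0,1]^d$, then $\E\,\mathrm d_{\mathrm W}(\hat\mu_n,\mu)\le Cn^{-\alpha}$, where $C$ depends only on $d$.
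\end{proposition}

\begin{lemma}\label{lem-complete}
If $B$ meets $\mathrm{supp}(Q_X)$ and $\rho=r/h_P\ge1$, then $\P(\ev<\rho)\le C\rho^{-2-1/(3d)}$.
\end{lemma}

\begin{proof}
By enlarging $C$, we may assume that $\rho$ exceeds a large constant. Let $N=\kappa rn_PP_X(B^+)$. The cube $B^+$ contains a ball of radius $r$ centred in $\mathrm{supp}(Q_X)$. By Assumption~\ref{ass-x},
\begin{equation}\label{eq-N}
N\ge c_\gamma c_Q\,\kappa n_Pr^{d+\gamma+1}=c_\gamma c_Q\,\rho^Dr^{-\sigma},\qquad\text{where }D\ge6\text{ and }\sigma\ge4.
\end{equation}
In particular, we may assume that $n_P\ge N\ge16$.

\medskip\noindent\textbf{Case 1: recorded logs.} The count $M$ is binomial with mean $2N$. Chebyshev's inequality gives $\P(M<N)\le2/N\le C\rho^{-6}$. If $M\ge N$, then $\ev\ge c\rho^6\ge\rho$.

\medskip\noindent\textbf{Case 2: blind logs.} By Assumption~\ref{ass-e}, the log can be generated as follows. Independently of everything else, each entry is \emph{forced} with probability $\kappa$, and then receives an independent uniform price. Otherwise its price has density $(e_i-\kappa)/(1-\kappa)$. Let $M'\le M$ be the number of pairs obtained from the forced entries alone. It is a function of $n_P$ independent variables. Deleting an entry lowers $M'$ by at most one, and only if that entry is among the $2M'$ paired ones. The Efron--Stein inequality therefore gives $\mathrm{Var}(M')\le2\E M'$.

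Consider a subcube $z$. Let $U$ count its forced entries priced in $W$ among the first $\lfloor n_P/2\rfloor$ entries of the log. Let $U'$ count those priced in $W'$ among the next $\lfloor n_P/2\rfloor$. These are independent binomials with mean $\mu_z=\lfloor n_P/2\rfloor\kappa rP_X(z)$. By the Paley--Zygmund inequality, each exceeds $\mu_z/2$ with probability at least $\mu_z/\{4(1+\mu_z)\}$. When both do, their minimum is at least $\max\{1,\mu_z/2\}\ge(1+\mu_z)/3$. Since $\sum_z\mu_z\ge N/3$, the Cauchy--Schwarz inequality gives
\[
\E M'\ge\sum_z\frac{\mu_z^2}{48(1+\mu_z)}\ge\frac{(N/3)^2}{48\{(3/r)^d+N/3\}}\ge c\min\{N,N^2r^d\}\ge c\rho^6r^{-4},
\]
where the last inequality follows from \eqref{eq-N} and $2\sigma-d\ge4$. By Chebyshev's inequality, $\P(M'<\E M'/2)\le8/\E M'\le C\rho^{-6}$. Outside this event, $\ev\ge c\rho^6\ge\rho$.

\medskip\noindent\textbf{Case 3: adaptive logs.} Let $M=2^K$ be the power of two in $(N/32,N/16]$. By \eqref{eq-N}, $\ev_M\ge c\rho^3\ge\rho$, so it suffices to bound the probability that $M$ is not certified.

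The count $n_B$ is binomial with mean $N/(\kappa r)$. Except with probability $4/N$, it is at least $N/(2\kappa r)$, and then $\ell\ge2/(\kappa r)$. We condition on a set of indices $\{i\colon X_i^P\in B^+\}$ for which this holds. The corresponding covariates are then i.i.d.~from $P_X(\cdot\mid B^+)$.

Given all covariates, the route of each token is fixed. Whatever the past, each price falls in a given window with probability at least $\kappa r$. For each window, therefore,
\begin{equation}\label{eq-pass}
\P(\text{a given token passes its first $s$ blocks}\mid\text{covariates})\le(1-\kappa r)^{\ell s}\le4^{-s}.
\end{equation}
We check the three requirements for certification in turn.

\emph{Lost tokens.} By \eqref{eq-pass}, some token is lost with probability at most $2M4^{-(K+1)}\le1/M$.

\emph{Squared weights.} A block of stage $s$ lies on exactly $2^s$ routes, so its entries have $|w_i|\le2^s$. The sum of $|w_i|$ over stage $s$ is the number of stops in that stage, which has expectation at most $2M4^{-s}$. Hence $\E\sum_iw_i^2\le4M$. The second inequality in \eqref{eq-cert} thus fails with probability at most $4/\ev_M\le C\rho^{-3}$.

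\emph{Distances.} Let $\delta_s$ be the average diameter of the blocks of stage $s$. Each dyadic subcube of $B^+$ is an interval in the depth-first order, so at most $2^{jd}$ blocks fail to lie in a single subcube of depth $j$. It follows that
\[
M_s\delta_s\le3r\sum_{j\ge1}2^{-j}\min\{M_s,2^{j/\alpha}\}\le CrM_s^{1-\alpha}.
\]
Let $\tau_s$ be the average distance from a representative in stage $s$ to that of its parent, with $\tau_K=0$. Let $\bar\mu_s$ be the empirical distribution of the representatives in stage $s$. Duplicating each parent and applying Birkhoff's theorem shows that $\tau_s=\mathrm d_{\mathrm W}(\bar\mu_s,\bar\mu_{s+1})$ for $s<K$. Moreover, $\bar\mu_s$ is within $\delta_s$ of the empirical distribution of all $\ell M_s$ covariates in stage $s$. The triangle inequality through $P_X(\cdot\mid B^+)$ and Proposition~\ref{prop-fg}, rescaled to $B^+$, give $\E\tau_s\le CrM_s^{-\alpha}$.

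Consider the distance from the representative of a token's initial block to the entry where it stops. It is at most the sum, over the blocks that the token reaches, of the diameter of the block and the distance to its parent. Apply this to both windows and use \eqref{eq-pass}. The first sum in \eqref{eq-cert}, restricted to tokens that are not lost, then has expectation at most
\[
2M\sum_{s=0}^K4^{-s}\,\E(\delta_s+\tau_s)\le CrM^{1-\alpha}.
\]
It exceeds $Mr^2$ with probability at most $C/(rM^\alpha)\le C\rho^{-\alpha D}$, where we used \eqref{eq-N} and $\alpha\sigma\ge1$. Finally, $\alpha D\ge12/5$ for $d\le3$, and $\alpha D\ge2+1/d$ for $d\ge4$. Adding the failure probabilities completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm-lower}}\label{app-C}

The proof is in Appendix~\ref{app-lower}. The adaptive logger is analysed in Appendix~\ref{app-lower-aux}.

\subsection{Proof of Theorem \ref{thm-lower}}\label{app-lower}

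\begin{proof}
Choose $c_h\in(0,2^{-8}]$, depending only on $d$, such that $h^{4-d}e^{-1/(32h)}\le1/16$ for all $0<h\le c_h$. Let $h$ be the largest power of two not exceeding $c_h\min\{h_Q,h_P\}$, with $h_P=(\kappa n_P)^{-1/D}$ as before. Then
\begin{equation}\label{eq-h}
h\le c_h,\qquad n_Qh^{d+4}\le c_h,\qquad\kappa n_Ph^D\le c_h.
\end{equation}
It suffices to find a prior on $\mathcal I$ under which every policy has average regret at least $cn_Qh^2$.

\medskip\noindent\textbf{Step 1. Constructing the problems.}
Partition $\mathcal X$ into cells $b$ of side $h$, and also into \emph{micro-cells} $z$ of side $h^2$. The \emph{core} and the \emph{inner cube} of a cell are the concentric cubes of sides $h/2$ and $h/4$. Both are unions of micro-cells. The problems are indexed by vectors $\omega=(\omega_b)$ and $\lambda=(\lambda_z)$ of signs, which are independent and uniform under the prior. For comparison purposes, we also allow $\omega_b=0$.

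\medskip\noindent\emph{Covariate distributions.} Let $Q_X$ be uniform on the union of the cubes of side $h^2/2$ concentric with the micro-cells. Let $P_X$ have density $h^\gamma$ with respect to $Q_X$ on the cores, and a constant density, necessarily at least one, elsewhere. A core contains at most $h^{-d}$ micro-cells, each of $P_X$-mass $h^{2d+\gamma}$.

\medskip\noindent\emph{Revenue distributions.} Let $\chi_b\colon\mathcal X\to[0,1]$ be $(8/h)$-Lipschitz, equal to one on the inner cube of $b$ and zero outside its core. Let $\zeta_z\colon\mathcal X\to[0,1]$ be $(4/h^2)$-Lipschitz, equal to one on $z\cap\mathrm{supp}(Q_X)$ and zero outside $z$. Put $g=\sum_b\omega_b\chi_b$ and $\Lambda=\sum_z\lambda_z\zeta_z$. Then $\Lambda(x)=\lambda_z$ at every covariate that can occur in $z$.

Fix a smooth odd function $\phi$, supported in $[-1,1]$, with $|\phi|\le1/16$ and $\phi(v)=v/16$ for $|v|\le1/2$. Fix a smooth function $\psi\colon\mathbb R\to[0,1]$, supported in $[-2,2]$ and equal to one on $[-1,1]$. Throughout, write $v=(p-1/2)/h$, and call $\mathcal V=[1/2-2h,1/2+2h]$ the \emph{band}. For a small absolute constant $\varepsilon\in(0,1/20]$, let
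\[
\eta(x,p)=\varepsilon h^2g(x)\psi(v)/p\ \text{ for }p\in\mathcal V,\qquad\eta(x,p)=0\ \text{ otherwise}.
\]
The customer buys with probability
\begin{equation}\label{eq-demand}
1-p+\eta(x,p)\{\phi(v)-\Lambda(x)\},
\end{equation}
and the revenue is $p$ times the purchase indicator. Since $\phi\psi=\phi$,
\[
f(x,p)=p(1-p)+\varepsilon h^2g(x)\{\phi(v)-\Lambda(x)\psi(v)\}.
\]

\noindent\emph{Loggers.} Let $e_0$ be the density that equals $2\kappa$ on $\mathcal V$ and is constant elsewhere. The band has mass $q=8\kappa h\le4h$, so $e_0\ge2\kappa$ everywhere. If the log is recorded or $d\le4$, we take $e_i=e_0$. If it is blind and $d\ge5$, we take
\begin{equation}\label{eq-blind}
e_i(p)=e_0(p)\{1+\lambda_z\phi(v)\}\quad\text{when }X_i^P\in z.
\end{equation}

If the log is adaptive and $d\ge5$, the logger keeps a state $m_z$ for each micro-cell, initially zero. At each of the first $n_0=\lfloor1/(2q)\rfloor$ visits to $z$, it uses
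\begin{equation}\label{eq-adapt}
e_i(p)=e_0(p)\,\frac{1+\lambda_z\theta(p)}{1+\lambda_zm_z},\qquad
\theta(p)=\begin{cases}\phi(v),&p\in\mathcal V,\\ m_z/(1-q),&p\notin\mathcal V.\end{cases}
\end{equation}
With $p$, $\theta$ and $\eta$ evaluated at the realized entry, it then updates the state to
\begin{equation}\label{eq-update}
m_z\gets\begin{cases}
\theta,&p\notin\mathcal V,\\
\theta-\eta(1-\theta^2)/(1-p),&p\in\mathcal V\text{ and the customer buys},\\
\theta+\eta(1-\theta^2)/p,&p\in\mathcal V\text{ and the customer does not buy}.
\end{cases}
\end{equation}
At later visits to $z$, it uses $e_0$. For each fixed $(\omega,\lambda)$, this logger is a function of the current covariate and the observed history only.

\medskip\noindent\textbf{Step 2. Verifying that the problems belong to $\mathcal I$.}

\emph{Assumption~\ref{ass-f}.} For small $\varepsilon$, we have $\partial_p^2f=-2+\varepsilon g(\phi''-\Lambda\psi'')\in[-3,-1]$. For $|v|\le1/2$, we have $\partial_pf=-2hv+\varepsilon hg/16$. Hence
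\begin{equation}\label{eq-pstar}
p^*(x)=1/2+\varepsilon hg(x)/32,
\end{equation}
and the quadratic bounds hold with $c_0=1/2$ and $C_0=2$. The function $p^*$ is $(\varepsilon/4)$-Lipschitz. Each $f(\cdot,p)$, and therefore $f^*$, is Lipschitz with constant $\varepsilon(16h+4)\le1$. For small $\varepsilon$, the probability \eqref{eq-demand} lies in $[0,1]$ and decreases in $p$. Averaging $f$ over covariates preserves the bounds on $\partial_p^2f$, and by concavity the maximizer of an average lies between the extreme individual maximizers. So the conditions of \citet{cg} hold as well.

\emph{Assumption~\ref{ass-x}.} The distribution $Q_X$ is a product. Each marginal has density $2$ on the middle half of every period of length $h^2$. It gives mass at least $r/2$ to any interval of radius $r\le1$ centred in its support, so $c_Q=2^{-d}$ is valid. For $r\le h$, we have $P_X\ge h^\gamma Q_X\ge r^\gamma Q_X$. For $r>h$, the first coordinate of a ball ranges over an interval whose length lies in $[jh,(j+1)h)$ for some $j\ge1$. This interval has marginal mass at most $(j+1)h$, of which at least $jh/2$ lies outside the projections of the cores. So at least a quarter of the $Q_X$-mass of the ball is outside the cores, and $c_\gamma=1/4$ is valid.

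\emph{Assumption~\ref{ass-e}.} This is clear for $e_0$. The function \eqref{eq-blind} integrates to one because $\phi$ is odd, and it is at least $\kappa$. The logger \eqref{eq-adapt} is covered by Lemma~\ref{lem-steer}.

\medskip\noindent\textbf{Step 3. Bounding the divergences.}
Fix a policy. Let $\P_\omega$ be the law of all source and target data after averaging over $\lambda$. Fix a cell $b$, and let $\omega^0$ be $\omega$ with $\omega_b$ replaced by zero. We show that
\begin{equation}\label{eq-kl}
\mathrm{KL}(\P_\omega,\P_{\omega^0})\le1/8.
\end{equation}

We use two observations. First, the likelihood of any history is, as a function of $(\omega,\lambda)$, a product over micro-cells. The factor for $z$ involves only $\lambda_z$, the data in $z$ and the values of $g$ on $z$. The signs $\lambda_z$ are therefore independent given any history, and the posterior of $\lambda_z$ does not depend on $\omega_b$ unless $z$ is in the core of $b$. In the chain rule for \eqref{eq-kl}, only observations in this core contribute.

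Second, under $\P_{\omega^0}$, the purchase probability in this core is exactly $1-p$. Under $\P_\omega$, it equals $1-p$ outside the band and is within $8\varepsilon h^2$ of $1-p$ inside it, for every value or posterior of $\lambda$. Since $\mathcal V\subset[1/4,3/4]$, the divergence between the two purchase indicators is at most
\begin{equation}\label{eq-one}
\frac{(8\varepsilon h^2)^2}{3/16}\,\one\{p\in\mathcal V\}\le h^4\,\one\{p\in\mathcal V\}.
\end{equation}

The conditional law of a target price given the history is the same under both measures. The target data thus contribute at most $n_Qh^d\cdot h^4\le1/16$. It remains to bound the contribution of the log by $1/16$.

\medskip\noindent\textbf{Step 3.1. Recorded logs, or $d\le4$.}
Here $D=d+\gamma+5$. The prices have density $e_0$ under both measures, and the recorded values carry no further information. By \eqref{eq-one} and \eqref{eq-h}, the log contributes at most $n_Ph^{d+\gamma}qh^4=8\kappa n_Ph^D\le1/16$.

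\medskip\noindent\textbf{Step 3.2. Blind logs with $d\ge5$.}
Here $D=3d/2+\gamma+3$. Condition on the source covariates and on which prices fall in the band. Their law does not depend on $(\omega,\lambda)$, since \eqref{eq-blind} always gives the band mass $q$. Neither does the law of the entries outside the band. The band entries of different micro-cells are conditionally independent. Let $U_z$ be the number of band entries in $z$.

If $U_z=1$, averaging over $\lambda_z$ makes the price uniform on $\mathcal V$. The posterior mean of $\lambda_z$ given this price is $\phi(v)$. By \eqref{eq-demand}, the purchase probability is $1-p$ under both measures, so $z$ contributes nothing. If $U_z\ge2$, joint convexity of the divergence lets us condition on $\lambda_z$, and \eqref{eq-one} bounds the contribution by $U_zh^4\le U_z(U_z-1)h^4$. For $z$ in the core, $U_z$ is binomial with parameters $n_P$ and $qh^{2d+\gamma}$. The log therefore contributes at most
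\[
h^{-d}\cdot h^4\,(n_Pqh^{2d+\gamma})^2=64(\kappa n_Ph^D)^2\le1/16.
\]

\noindent\textbf{Step 3.3. Adaptive logs with $d\ge5$.}
Here $D=2d+\gamma+1$. By Lemma~\ref{lem-steer}, the first $n_0$ visits to each micro-cell have the same conditional laws under both measures, so they contribute nothing. Each later visit has price density $e_0$ and contributes at most $h^4$. Let $U$ be the total number of source visits to a given micro-cell in the core. Note that $n_0\ge1/(4q)\ge1/(16h)$. By \eqref{eq-h},
\[
\E U=n_Ph^{2d+\gamma}=8\kappa n_Ph^D/q\le1/(32q)\le n_0/8.
\]
Since $U$ is binomial, $\E(U-n_0)_+\le\E2^{U-n_0}\le2^{-n_0}e^{\E U}\le e^{-n_0/2}$. The log therefore contributes at most $h^{4-d}e^{-1/(32h)}\le1/16$. This proves \eqref{eq-kl} in all cases.

\medskip\noindent\textbf{Step 4. Concluding.}
We apply Assouad's argument. Let the sign vectors $\omega$ and $\omega'$ differ only at $b$. By \eqref{eq-kl} and Pinsker's inequality, both $\P_\omega$ and $\P_{\omega'}$ are within $1/4$ of $\P_{\omega^0}$ in total variation, and hence within $1/2$ of each other.

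For $x$ in the inner cube of $b$, let $p_t(x)$ be the price that the policy would post at $x$ in round $t$. Then
\[
\P_\omega\big[\omega_b\{p_t(x)-1/2\}\le0\big]+\P_{\omega'}\big[\omega_b'\{p_t(x)-1/2\}\le0\big]\ge1/2.
\]
Under the prior, the event $\omega_b\{p_t(x)-1/2\}\le0$ thus has probability at least $1/4$. On this event, \eqref{eq-pstar} shows that the loss is at least $(\varepsilon h/32)^2/2$, for every $\lambda$. The covariate $X_t$ is independent of the past and lies in an inner cube with probability $4^{-d}$. The average regret is therefore at least $2^{-13}4^{-d}\varepsilon^2n_Qh^2$, which completes the proof.
\end{proof}

\subsection{Auxiliary results}\label{app-lower-aux}

The next lemma shows that the state $m_z$ is the observer's posterior mean of $\lambda_z$. A price in the band moves this mean to the one value at which the perturbation in \eqref{eq-demand} averages to zero. Prices outside the band, whose revenues carry no information, absorb the compensating drift.

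\begin{lemma}\label{lem-steer}
Let $\omega$ have entries in $\{-1,0,1\}$. For every $\lambda$, the functions \eqref{eq-adapt} are densities bounded below by $\kappa$. Under $\P_\omega$, at each of the first $n_0$ visits to a micro-cell, the price has conditional density $e_0$ given $(H_{i-1},X_i^P)$, and the purchase probability given $(H_{i-1},X_i^P,p_i^P)$ is $1-p_i^P$.
\end{lemma}

\begin{proof}
After a visit with price in the band, \eqref{eq-update} and $|\eta|\le4\varepsilon h^2$ give $|m_z|\le1/16+16\varepsilon h^2\le1/8$. Any other visit multiplies $m_z$ by $1/(1-q)$. Since $(1-q)^{n_0}\ge1-qn_0\ge1/2$, we have $|m_z|\le1/4$ and $|\theta|\le1/4$ throughout the first $n_0$ visits. Hence $e_i\ge(3/5)e_0\ge\kappa$. Since $\phi$ is odd and $e_0$ gives mass $1-q$ to the complement of the band,
\[
\int_0^1\theta(p)e_0(p)\,\mathrm dp=m_z.
\]
So $e_i$ integrates to one.

We prove the remaining claims by induction over the visits to $z$, together with the claim that $m_z=\E(\lambda_z\mid H_{i-1},X_i^P)$ at each visit. This holds at the first visit. By the product form of the likelihood, entries in other micro-cells do not change the posterior of $\lambda_z$. Suppose that the claim holds at the current visit. The conditional joint density of $(\lambda_z,p_i^P)$ is then
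\[
\frac{1+\lambda_zm_z}2\cdot e_0(p)\,\frac{1+\lambda_z\theta(p)}{1+\lambda_zm_z}=e_0(p)\,\frac{1+\lambda_z\theta(p)}2.
\]
The price therefore has density $e_0$, and the posterior mean of $\lambda_z$ given the price is $\theta=\theta(p)$.

If $p\notin\mathcal V$, the purchase probability is $1-p$ for both values of $\lambda_z$, and the posterior mean stays at $\theta$. If $p\in\mathcal V$, then $\theta=\phi(v)$, and by \eqref{eq-demand} the purchase probability given $\lambda_z$ is $1-p+\eta(\theta-\lambda_z)$. Its posterior average is $1-p$. Moreover, conditionally on $(H_{i-1},X_i^P,p_i^P)$,
\[
\E\big(\lambda_z\one\{\text{purchase}\}\big)=\theta(1-p)-\eta(1-\theta^2),\qquad
\E\big(\lambda_z\one\{\text{no purchase}\}\big)=\theta p+\eta(1-\theta^2).
\]
Dividing by $1-p$ and $p$, respectively, shows that the new posterior mean is given by \eqref{eq-update}. This completes the induction.
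\end{proof}

\end{document}
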